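# How Much Variance Can Averaging Target Networks Remove? Sharp Bounds at a Fixed Lag

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soft target updates and averages of previous target networks reduce the variance of bootstrapped values, but they also delay the target. We determine how much variance can be removed at a given mean lag $m$. We use the linear error model of Averaged-DQN and the triplet-average algorithm TADD: the policy is fixed, and errors are uncorrelated across updates. On a long chain with uncorrelated unit errors and discount $\gamma$, let $H=\gamma^2/(1-\gamma^2)$ and $\Lambda=\ln\frac{1+\gamma}{1-\gamma}$. For large $H$ and $m\ge1$, those two methods have target variance of order at least $\sqrt H/m$, however they are tuned. We prove that every time-invariant linear rule that amplifies no frequency has variance at least $\Lambda^2/(\pi^2(m+1/2))$. For $H\ge1$ and $m\ge2+\ln H$, an explicit multi-scale average has variance at most $(\Lambda+2)^2/(\pi^2m)$. For $N\ge3$ and $m\ge2+\ln N$, one such average is within a factor $O(\log N)$ of the best average of that lag on every problem with at most $N$ transitions and nonnegatively correlated errors. This order is optimal. Finally, for a fixed number $J$ of stored networks, the least chain variance is $(1+o(1))J^2(4H)^{1/(2J)}/(4m)$ as $H$ and $m/H^{1/(2J)}$ tend to infinity.**

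***Index Terms*—Reinforcement learning, target networks, variance reduction, lower bounds.**

## I. Introduction

Value-based reinforcement learning fits each new critic to a target built from earlier critics. An approximation error made at one state is therefore passed to its predecessors, and errors accumulate along a trajectory. DQN [3] builds its target from a frozen copy of the critic. DDPG [4] and TD3 [5] use a soft update, which is an exponential moving average.

Several methods average further. Averaged-DQN [2] uses the mean of the last $K$ critics, and its authors prove a variance reduction of at least a factor $K$ on a unidirectional chain. Wu *et al.* [1] propose the triplet-average algorithm TADD, one of whose critics averages the last $K$ softly updated targets. They argue on a chain that this has smaller variance than the soft update alone. In both comparisons, however, the better rule also uses older networks, and variance can always be lowered by slowing the target down.

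Recent work accounts for this cost. Weissmann *et al.* [7] study the choice of period for hard updates. Closest to us, Tang *et al.* [6] compare a family of lead-lag filters with the soft update at equal delay. They find the best lead gain for a prescribed disturbance that passes through the filter once. In bootstrapping, an error made $n$ states ahead passes through the filter $n$ times. To our knowledge, the best rule for this accumulated error has not been determined.

How far, then, can the averaging step of TADD be improved without adding lag? We answer this within the linear error model of [1], [2]. Let $m$ be the lag, $H=\gamma^2/(1-\gamma^2)$ the effective horizon, and $\Lambda=\ln\frac{1+\gamma}{1-\gamma}$. Our contributions are as follows.

- On the chain, every time-invariant linear rule that amplifies no frequency has target variance at least $\Lambda^2/(\pi^2(m+1/2))$. This holds for every discount and lag, and negative weights are allowed.
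- For $H\ge1$ and $m\ge2+\ln H$, a multi-scale average attains $(\Lambda+2)^2/(\pi^2m)$. The optimal growth is thus $\ln^2H$, with leading constant $1/\pi^2$. Every tuning of the rules in [1], [2] grows at least as $\sqrt H$.
- On episodic problems with at most $N\ge3$ transitions and nonnegatively correlated errors, for $m\ge2+\ln N$, one rule is within $O(\log N)$ of the best average tuned to each problem. No average achieves a smaller order.
- With $J\le\ln H$ stored networks and $m\ge\max\{J,H^{1/(2J)}\}$, the least chain variance is of order $J^2H^{1/(2J)}/m$. We also find the exact leading constant for fixed $J$, as $H$ and $m/H^{1/(2J)}$ grow.

Some of the ideas have precedents in other fields. Spreading randomness over many time scales underlies the unpredictable paths of Benjamini, Pemantle and Peres [8] and of Häggström and Mossel [9], whose rate Hoffman [10] proved optimal. Those processes have dependent increments, whereas a target rule produces independent, identically distributed delays. The quantity $(\ln n)/\pi$ also governs factorizations of the prefix-sum matrix in private counting, where Dvijotham *et al.* [11] save memory with rational functions in the manner of Newman [12]. We use no theorem from these works. Our main lower bound combines a Bode-type integral with a Cauchy–Schwarz argument of the classical length–area kind.

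## II. Preliminaries

### A. Target Rules and Lag

A *rule* forms the target critic from the online critics by
$$\bar Q_t=\sum_{k\ge0}h_kQ_{t-k},$$
with real weights satisfying $\sum_k h_k=1$ and $\sum_k k|h_k|<\infty$. Its *lag* is $\sum_k kh_k$. If $Q_t$ drifts linearly, then $\bar Q_t$ trails it by exactly this many updates. This is also the delay matched in [6]. We write
$$h(z)=\sum_k h_kz^k,\qquad g(\omega)=|h(e^{i\omega})|^2,\qquad x=2\sin(\omega/2).$$

A rule is an *average* if all $h_k\ge0$. It is *nonamplifying* if $g\le1$. Every average is nonamplifying.

The soft update $\bar Q_t=(1-\tau)\bar Q_{t-1}+\tau Q_t$ has lag $T=(1-\tau)/\tau$ and generating function $S_T(z)=1/(1+T(1-z))$. The averaged critic of TADD uses
$$h(z)=S_T(z)\,\frac{1+z+\dots+z^{K-1}}{K}.\tag{1}$$
The case $K=1$ is the soft update, and the case $T=0$ is Averaged-DQN.

### B. Error Model

Fix a policy with substochastic transition matrix $P$. As in [1, Sec. IV-B] and [2, Sec. 5], a single critic evolves by
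$$Q_t=y_t+Z_t,\qquad y_t=r+\gamma P\bar Q_{t-1}.\tag{2}$$
The errors $Z_t$ have mean zero and covariance $\Sigma$, and they are uncorrelated across updates. We identify averaging of parameters with averaging of values, so the deviation $D_t$ of [1] is zero. We compute second moments directly from (2), as in [2], and do not use the closed forms in [1].

Suppose that episodes have at most $N$ transitions, so that $P^{N+1}=0$. Let $d^{(n)}_j$ be the coefficient of $z^j$ in $(zh(z))^n$. Unrolling (2) in the stationary regime gives
$$y_t-\mathbb E y_t=\sum_{n=1}^N\gamma^nP^n\sum_{j\ge1}d^{(n)}_jZ_{t-j}.$$
The *target variance* at a state $s_0$ is therefore
$$V(h)=\operatorname{Var}[y_t(s_0)]=\sum_{n,n'=1}^NC_{nn'}\langle d^{(n)},d^{(n')}\rangle,\tag{3}$$
where $C_{nn'}=\gamma^{n+n'}\big(P^n\Sigma(P^{n'})^\top\big)_{s_0s_0}$. The variance of $Q_t(s_0)$ is $V(h)+\Sigma_{s_0s_0}$, and no rule affects the second term.

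### C. The Chain

Take the chain $s_0\to s_1\to\dots\to s_N$ with $\Sigma=I$ and $0<\gamma<1$. Put $\varepsilon=1/H=\gamma^{-2}-1$. Parseval's identity gives $\|d^{(n)}\|^2=\frac1\pi\int_0^\pi g^n\,d\omega$. For a nonamplifying rule, (3) converges as $N\to\infty$ to
$$V_\gamma(h)=\sum_{n\ge1}\gamma^{2n}\|d^{(n)}\|^2=\frac1\pi\int_0^\pi\frac{g}{1+\varepsilon-g}\,d\omega.\tag{4}$$
The norms $\|d^{(n)}\|$ are nonincreasing, so a chain of length $N$ has variance between $(1-\gamma^{2N})V_\gamma$ and $V_\gamma$. If $\max g>1$, the series diverges for $\gamma$ near 1. Thus the nonamplifying rules are exactly those with finite $V_\gamma$ for every $\gamma<1$.

We use three elementary facts:
$$\frac{g}{1+\varepsilon-g}\le\frac1{\varepsilon+1/g-1}\qquad(0<g\le1),\tag{5}$$
$$\frac1\pi\int_0^\pi\frac{d\omega}{q+vx^2}=\frac1{\sqrt{q(q+4v)}}\le\frac1{2\sqrt{qv}}\qquad(q,v>0),\tag{6}$$
$$e^\Lambda=4H+\frac{1+3\gamma}{1+\gamma}\ge4H+1.\tag{7}$$

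## III. The Error Accumulation Phenomenon

We first show that the window $K$ in (1) gives no leading-order gain at equal lag. We then prove a limit for all nonamplifying rules.

**Theorem 1:** Let $m\ge1$ and $v=m(m+1)$. Every rule (1) with lag at most $m$ satisfies
$$V_\gamma(h)\ge\frac{\sqrt H-4/\pi}{2\sqrt v},\qquad\text{while}\qquad V_\gamma(S_m)\le\frac{\sqrt H}{2\sqrt v}.$$

*Proof:* The weights (1) are the law of a sum $X$ of two independent variables. One is geometric with mean $T$, and the other is uniform with mean $T'=(K-1)/2$. Hence
$$\operatorname{Var}X=T(T+1)+T'(T'+1)/3\le v.$$
With $X'$ an independent copy of $X$,
$$g(\omega)=\mathbb E\cos\big(\omega(X-X')\big)\ge1-v\omega^2.\tag{8}$$
The integrand of (4) increases with $g$, so
$$\pi V_\gamma\ge\int_0^{1/\sqrt v}\Big(\frac1{\varepsilon+v\omega^2}-1\Big)d\omega=\frac{\sqrt H\arctan\sqrt H-1}{\sqrt v}.$$
Now use $\arctan\sqrt H\ge\pi/2-1/\sqrt H$. For $S_m$ we have $1/g=1+vx^2$, and (5) and (6) give the upper bound. ■

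The next lemma is a form of Bode's integral. It limits the attenuation that a rule can obtain from its lag. Let $b(\omega)=x^2/\omega^2\le1$. Since $\sum_{k\in\mathbb Z}(\omega+2\pi k)^{-2}=x^{-2}$, every nonnegative, even, $2\pi$-periodic function $f$ satisfies
$$\int_0^\infty fb\,d\omega=\int_0^\pi f\,d\omega.\tag{9}$$

**Lemma 1:** A nonamplifying rule with lag at most $m$ satisfies
$$\int_0^\infty\frac{-\ln g}{\omega^2}\,d\omega=\int_0^\pi\frac{-\ln g}{x^2}\,d\omega\le\pi m.$$
Also, $\int_0^\infty(-\ln b)\,\omega^{-2}\,d\omega\le\pi/2$.

*Proof:* Let $F$ be analytic in the right half-plane, continuous on its closure, and bounded by 1 in modulus. The Poisson–Jensen inequality [13, Ch. II] states that, for $\sigma>0$,
$$\ln|F(\sigma)|\le\frac1\pi\int_{\mathbb R}\frac{\sigma\ln|F(i\omega)|}{\sigma^2+\omega^2}\,d\omega.$$
Suppose that $|F(i\omega)|$ is even and $F(\sigma)=1-m_0\sigma+o(\sigma)$. Divide by $-\sigma$ and let $\sigma\downarrow0$. Monotone convergence gives
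$$\int_0^\infty\frac{-\ln|F(i\omega)|^2}{\omega^2}\,d\omega\le\pi m_0.$$
Apply this to $F(\lambda)=h(e^{-\lambda})$, for which $m_0$ is the lag. Then apply it to $F(\lambda)=(1-e^{-\lambda})/\lambda$, for which $m_0=1/2$. The stated equality follows from (9). ■

**Theorem 2:** For every $\gamma\in(0,1)$, every nonamplifying rule with lag at most $m$ satisfies
$$V_\gamma(h)\ge\frac{1}{\pi^2(m+1/2)}\ln^2\frac{1+\gamma}{1-\gamma}.$$

*Proof:* Put $G=gb$. For $0<r<1$, let $M(r)$ be the Lebesgue measure of $\{\omega>0:G(\omega)>r^2\}$. It is positive because $G(0+)=1$, and finite because $G\le4/\omega^2$.

By (9), $\int_0^\infty G^n\le\int_0^\infty g^nb=\int_0^\pi g^n$ for every $n\ge1$. Summing over $n$ and then integrating over level sets gives
$$\pi V_\gamma\ge\int_0^\infty\frac{\gamma^2G}{1-\gamma^2G}\,d\omega=\int_0^1\frac{2\gamma^2r\,M(r)}{(1-\gamma^2r^2)^2}\,dr.$$

Since $\omega^{-2}$ decreases, its integral over the complement in $(0,\infty)$ of a set of measure $M$ is at least $1/M$. Lemma 1 therefore gives
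$$\pi\Big(m+\frac12\Big)\ge\int_0^\infty\frac{-\ln G}{\omega^2}\,d\omega=\int_0^1\frac2r\int_{\{G\le r^2\}}\frac{d\omega}{\omega^2}\,dr\ge\int_0^1\frac{2\,dr}{rM(r)}.$$

Multiply the two bounds. The Cauchy–Schwarz inequality eliminates $M$:
$$\pi^2\Big(m+\frac12\Big)V_\gamma\ge\Big(\int_0^1\frac{2\gamma\,dr}{1-\gamma^2r^2}\Big)^2=\Lambda^2.\qquad■$$

## IV. Multi-Scale Average Q-Value

Theorems 1 and 2 leave a gap between $\sqrt H$ and $\ln^2H$. We close it by dividing the lag among many time scales. We then treat general episodic problems and limited memory.

### A. Attaining the Lower Bound

Let $a>0$, and let $\mu$ be a finite nonnegative measure on an interval $[1/2,U_{\max}]$. Define
$$h(z)=\frac1{1+\varphi(1-z)},\qquad\varphi(\zeta)=a\zeta+\int\frac{\zeta\,d\mu(U)}{1+(U-\frac12)\zeta}.\tag{10}$$
A small mean lag could conceal a tail that slows convergence. Part 3 of the next lemma bounds this effect.

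**Lemma 2:** The function (10) has the following properties.

1) It is an average with lag $m=a+\mu(\mathbb R)$.

2) For $0\le\omega\le\pi$,
$$\frac1g-1\ge a^2x^2+\int\frac{2U\omega^2}{1+U^2\omega^2}\,d\mu(U).$$

3) Let $\mathcal T$ be a $\gamma$-contraction in the maximum norm, with $0<\gamma<1$ and fixed point $Q^*$. Let $Q_t=\mathcal T\bar Q_{t-1}$ for $t\ge1$, and $Q_t=Q_0$ for $t\le0$. Then
$$\|Q_t-Q^*\|_\infty\le(1+\delta)^{-t}\|Q_0-Q^*\|_\infty,\qquad\frac1\delta=\frac{m+\gamma}{1-\gamma}+U_{\max}.$$

*Proof:* 1) For $\zeta=1-z$ and $T\ge0$,
$$\frac{\zeta}{1+T\zeta}=\frac{1-zS_T(z)}{1+T}.$$
Hence $\varphi(1-z)=\kappa(1-\psi(z))$, where $\kappa>0$ and $\psi$ is a mixture of the probability generating functions $zS_T(z)$. Thus $h=S_\kappa\circ\psi$ is a probability generating function. Its mean is $\varphi'(0)=m$.

2) Let $\zeta=1-e^{-i\omega}$ with $0<\omega<\pi$, and put $\eta=2\tan(\omega/2)\ge\omega$. Then $1/\zeta=\frac12+\frac1{i\eta}$, so
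$$\frac{\zeta}{1+(U-\frac12)\zeta}=\frac{U\eta^2+i\eta}{1+U^2\eta^2}.$$
All terms of $\varphi$ lie in the first quadrant. Therefore $|\varphi|\ge a|\zeta|=ax$, and $\operatorname{Re}\varphi\ge\int U\omega^2(1+U^2\omega^2)^{-1}d\mu$. Now use $1/g-1=|\varphi|^2+2\operatorname{Re}\varphi$. The endpoints follow by continuity.

3) Since $U_{\max}\delta<1$, the series $\psi$ converges at $1+\delta$, and
$$\kappa\big(\psi(1+\delta)-1\big)=-\varphi(-\delta)\le\frac{m\delta}{1-U_{\max}\delta}=\frac{m(1-\gamma)}{m+\gamma}<1.$$
So the series $h$ converges there too, with $h(1+\delta)\le\frac{m+\gamma}{\gamma(m+1)}$. Also $1+\delta\le\frac{m+1}{m+\gamma}$, and hence $\gamma(1+\delta)h(1+\delta)\le1$. The claimed bound holds for $t\le0$. It follows for $t\ge1$ by induction from
$$\|Q_t-Q^*\|_\infty\le\gamma\sum_kh_k\|Q_{t-1-k}-Q^*\|_\infty.\qquad■$$

We call $1/\delta$ the *time constant*. For the soft update $S_m$, the worst-case time constant is exactly $(m+\gamma)/(1-\gamma)$, attained by $\mathcal TQ=\gamma Q$.

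For $H\ge1$ and $m\ge2+\ln H$, let $h^{m,H}$ be the rule (10) with
$$c=\frac m{\pi+\ln(2H)},\qquad a=\pi c,\qquad d\mu(U)=c\,\frac{dU}U\ \text{ on }[c,2cH].\tag{11}$$
The condition on $m$ ensures that $c\ge1/2$.

**Theorem 3:** Let $H\ge1$ and $m\ge2+\ln H$. The average $h^{m,H}$ has lag $m$ and satisfies
$$V_\gamma(h^{m,H})\le\frac{(\Lambda+2)^2}{\pi^2m}.$$
Its time constant is at most $1+1/(\pi+\ln(2H))$ times that of $S_m$.

*Proof:* The lag is $\pi c+c\ln(2H)=m$. The integral in part 2 of Lemma 2 equals
$$2c\omega\big[\arctan(2cH\omega)-\arctan(c\omega)\big]\ge\pi c\omega-\frac1H-2c^2\omega^2.$$
Since $x\ge2\omega/\pi$, we also have $a^2x^2\ge4c^2\omega^2$. Together with $g\le1$, this gives
$$\frac1H+\frac1g-1\ge\max\Big\{\frac1H,\ \pi c\omega+2c^2\omega^2\Big\}.\tag{12}$$
Apply (5), and split the integral (4) at $\omega_0=1/(\pi cH)$:
$$\pi V_\gamma\le H\omega_0+\int_{\omega_0}^\infty\frac{d\omega}{\pi c\omega+2c^2\omega^2}=\frac{1+\ln(1+\pi^2H/2)}{\pi c}.$$
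By (7), the numerator is at most $\Lambda+1.3$, and $m/c\le\Lambda+2.5$. Their product is at most $(\Lambda+2)^2$.

Finally, $U_{\max}=2cH\le c/(1-\gamma)$, so part 3 of Lemma 2 gives the time constant. ■

Theorems 2 and 3 show that, as $\gamma\to1$, the least chain variance is $(\Lambda^2+O(\Lambda))/(\pi^2m)$, uniformly over $m\ge2+\ln H$.

### B. General Episodic Problems

The best rule depends on the transitions and on where errors occur, and neither is known in advance. Call $(P,\Sigma,\gamma,s_0)$ an *$N$-step instance* if $P^{N+1}=0$, $0<\gamma\le1$, and every entry of $\Sigma$ is nonnegative. Transitions may be random, and error variances may differ between states.

For each instance, let $V^{\rm opt}$ be the infimum of (3) over averages with lag at most $m$. Let $R(h)$ be the least $R$ such that $V(h)\le RV^{\rm opt}$ on all $N$-step instances.

**Theorem 4:** Let $N\ge3$ and $m\ge2+\ln N$.

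1) The rule (11) with $N$ in place of $H$ satisfies $R(h^{m,N})\le3\ln N+11$.

2) Every nonamplifying rule with lag at most $m$ has $R(h)\ge\frac16\ln N$.

3) Every rule (1) with lag at most $m$ has $R(h)\ge\frac13\sqrt N$.

*Proof:* 1) We compare both variances with
$$\mathcal E=\sum_{n,n'=1}^N\frac{C_{nn'}}{n+n'}.$$
Put $f_n=\gamma^n\Sigma^{1/2}(P^n)^\top e_{s_0}$, so that $\langle f_n,f_{n'}\rangle=C_{nn'}\ge0$. Take any average with lag at most $m$, and put $u_j=\sum_nd_j^{(n)}f_n$. Then $V(h)=\sum_j\|u_j\|^2$.

Hilbert's inequality [14, Ch. IX] states that $\sum_{j,j'\ge1}a_ja_{j'}/(j+j')\le\pi\sum_ja_j^2$ for real square-summable sequences. Applying it to each coordinate of $u_j$ gives
$$\pi V(h)\ge\sum_{n,n'}C_{nn'}\sum_{j,j'}\frac{d^{(n)}_jd^{(n')}_{j'}}{j+j'}\ge\frac{\mathcal E}{m+1}.$$
The last step is Jensen's inequality, since $d^{(n)}$ is a probability vector with mean at most $n(m+1)$. Thus $V^{\rm opt}\ge\mathcal E/(\pi(m+1))$.

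Now take $h^{m,N}$, and write $\omega=1/(\pi cN)+\xi$. For $\xi\ge0$, (12) gives
$$1/g\ge1+\pi c\xi+2c^2\xi^2\ge(1+\sqrt2c\xi)^2.$$
For $k=n+n'\in[2,2N]$, Parseval's identity then yields
$$\pi\langle d^{(n)},d^{(n')}\rangle\le\int_0^\pi g^{k/2}d\omega\le\frac1{\pi cN}+\frac1{\sqrt2c(k-1)}\le\frac{2.1}{ck}.$$
So $V(h^{m,N})\le2.1\,\mathcal E/(\pi c)$. Since $m\ge3$,
$$R(h^{m,N})\le\frac{2.1(m+1)}c\le2.8\big(\pi+\ln(2N)\big)\le3\ln N+11.$$

2) Take the chain with $\gamma=1$ and a unit error at $s_n$ only, where $1\le n\le N$. Then $V(h)=\|d^{(n)}\|^2$. The negative binomial rule $S_{nm}(z)^{1/n}$ is an average with lag $m$. Its $n$th power is $S_{nm}$, whose squared weights sum to $1/(2nm+1)$. Hence $V^{\rm opt}\le1/(2nm)$ on this instance.

Because $\|d^{(n)}\|$ is nonincreasing, it follows that
$$\|d^{(n)}\|^2\le\frac{R(h)}{2m\min\{n,N\}}\qquad\text{for all }n\ge1.$$
Insert this in (4), at the discount for which $H=N$. We obtain $V_\gamma(h)\le R(h)(\ln N+2)/(2m)$. By (7), $\Lambda^2\ge(\ln N+1)^2\ge(\ln N)(\ln N+2)$. Theorem 2 now gives
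$$R(h)\ge\frac{2m\ln N}{\pi^2(m+1/2)}\ge\frac{\ln N}6.$$

3) Use the instance of part 2 with $n=N$. By (8), $g^N\ge1-Nv\omega^2$ on $[0,1/\sqrt{Nv}]$, where $v=m(m+1)$. Thus $\|d^{(N)}\|^2\ge2/(3\pi\sqrt{Nv})$. Multiplying by $2Nm$ and using $m\ge3$ proves the claim. ■

### C. The Number of Target Networks

The rule (11) uses a continuum of time scales. Suppose instead that only $J$ networks are stored. Their updates, and the target, are fixed linear combinations of the stored networks and the online critic. Then $h$ is a ratio of real polynomials of degree at most $J$, and we say that it has *order at most $J$*. For example, (1) has order at most $K$.

Let $V_J^*$ be the infimum of $V_\gamma$ over nonamplifying rules of order at most $J$ and lag at most $m$.

**Theorem 5:** Let $J\ge1$ be an integer, and put $D=H^{1/(2J)}$ and $\rho=(4H)^{1/J}$.

1) If $H\ge1$ and $m\ge J$, a convex combination of $J$ soft updates has lag $m$ and satisfies
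$$V_\gamma(h)\le\frac{J^2}{4m}(4H)^{1/(2J)}.$$
Its time constant is at most $1+1/(J\rho)$ times that of $S_m$.

2) If $J\le\ln H$ and $m\ge D$, then $V_J^*\ge c_0J^2D/m$ for an absolute constant $c_0>0$.

3) If $J$ is fixed, $H\to\infty$ and $m/D\to\infty$, then
$$V_J^*=(1+o(1))\frac{J^2}{4m}(4H)^{1/(2J)}.$$

*Proof:* 1) Put $a=m/J$ and $q_j=4\rho^{1-j}$, so that $q_1=4$ and $q_{J+1}=\varepsilon$. In (10), let $\mu$ have mass $a$ at each point $U_j=2a/q_j>1/2$, for $2\le j\le J$. The lag is $m$.

The $J-1$ poles of $\varphi$ cut the real line into $J$ intervals. On each of them, $1+\varphi$ has positive derivative and runs from $-\infty$ to $+\infty$. It is positive on $[0,\infty)$. Hence $1/(1+\varphi)$, which has degree $J$ and vanishes at infinity, has $J$ simple negative poles with positive residues. Since $h(1)=1$, its partial fractions express $h$ as a convex combination of $J$ soft updates.

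Write $p\parallel q=pq/(p+q)$ and $v_j=4a^2x^2/q_j$. Part 2 of Lemma 2, with $\omega\ge x$, gives
$$\varepsilon+\frac1g-1\ge v_1+\sum_{j=2}^J(q_j\parallel v_j)+q_{J+1}.$$
The operation $\parallel$ is 1-Lipschitz in each argument. Thus $(A+q)\parallel(B+v)\le A+B+(q\parallel v)$ for $A,B\ge0$, which means
$$\frac1{A+B+(q\parallel v)}\le\frac1{A+q}+\frac1{B+v}.$$
Apply this $J-1$ times, starting with $A=v_1$, $q=q_2$ and $v=v_2$. Then (5) and (6) give
$$V_\gamma\le\sum_{j=1}^J\frac1\pi\int_0^\pi\frac{d\omega}{q_{j+1}+v_j}\le\frac{J\sqrt\rho}{4a},$$
which is the stated bound. For $J=1$ the rule is $S_m$. For $J\ge2$, the time constant follows from part 3 of Lemma 2 and $U_J=2aH/\rho\le m/(J\rho(1-\gamma))$.

2) Take a rule admitted by $V_J^*$, and regard $w=1+\varepsilon-g$ as a function of $x\in[0,2]$. Since $\cos\omega=1-x^2/2$, it is a real rational function of $x^2$. In lowest terms,
$$w(x)=\varepsilon\,\frac{\prod_i(1+x^2/A_i)}{\prod_j(1+x^2/B_j)},$$
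with at most $J$ factors in each product. The numbers $A_i,B_j$ may be complex. They lie outside $[-4,0]$, because $\varepsilon\le w\le1+\varepsilon$.

We have $dx\le d\omega$, $w-\varepsilon\le-\ln g$ and $1/w\le1+g/w$. For $0<x_0<x_1\le2$, Lemma 1 and (4) therefore give
$$I_+:=\int_{x_0}^{x_1}\frac{w}{x^2}\,dx\le\pi m+\frac\varepsilon{x_0},\qquad I_-:=\int_{x_0}^{x_1}\frac{dx}w\le\pi V_\gamma+x_1.\tag{13}$$
Put $f(t)=\ln w(e^t)-t$. Then $I_\pm=\int e^{\pm f}dt$ over an interval of length $\ell=\ln(x_1/x_0)$.

We approximate $f$ by a piecewise linear function $\tilde f$. Replace each term $\ln|1+e^{2t}/A|$ by $2(t-t_A)_+$, where $t_A=\frac12\ln|A|$. The absolute error is at most $-\ln(1-e^{-2|t-t_A|})$, whose integral over $\mathbb R$ is $\pi^2/6$. With $n=2J+1$, we obtain $\int|f-\tilde f|\le2n$. Every slope of $\tilde f$ is an odd integer.

The breakpoints cut our interval into $n$ pieces, some possibly empty. On piece $i$, let $\ell_i$ be the length, $\sigma_i$ the slope, $E_i$ the integral of $|f-\tilde f|$, and $I_{\pm,i}$ the integrals of $e^{\pm f}$. If $\ell_i\ge1$, apply Jensen's inequality to $e^f$ on the unit subinterval where $\tilde f$ is highest, and to $e^{-f}$ on the one where it is lowest. This gives
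$$I_{+,i}I_{-,i}\ge\exp\big(|\sigma_i|(\ell_i-1)-E_i\big).\tag{14}$$
Consequently $1+\sqrt{I_{+,i}I_{-,i}}\ge e^{(\ell_i-1-E_i)/2}$ on every piece, including the short ones. Sum over $i$, and use Cauchy–Schwarz and convexity:
$$n+\sqrt{I_+I_-}\ge n\,e^{(\ell/n-3)/2}.$$
Cauchy–Schwarz also gives $\sqrt{I_+I_-}\ge\ell$. So, whenever $\ell\ge n/3$,
$$I_+I_-\ge\frac{n^2e^{\ell/n}}{16e^3}.\tag{15}$$

Choose $Y=1+mV_\gamma$, $x_0=\varepsilon/m$ and $x_1=\min\{Y,D\}/m\le1$. Then $\ell\ge\ln H\ge n/3$, and (13) gives $I_+I_-\le(\pi+1)^2Y$. Since $HD=D^n$, (15) yields
$$Y\ge c_1n^2D\min\{Y/D,1\}^{1/n}$$
for an absolute constant $c_1\in(0,1)$. As $n\ge3$, both cases of the minimum imply $Y\ge c_1^{3/2}n^2D$. Finally, $H\ge e$ and $m\ge1$, so Theorem 2 gives $mV_\gamma\ge1/3$. Hence $Y\le4mV_\gamma$, which proves part 2.

3) Part 1 gives the upper bound. For the lower bound, it suffices to consider sequences of rules with $mV_\gamma=O(D)$. Take $x_0=\varepsilon/m$ and $x_1=D/m$. Then $\ell=n\ln D$, and (13) gives $I_+I_-=O(D)$.

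By (14), $|\sigma_i|(\ell_i-1)\le\ln D+O(1)$ on each nonempty piece. The $n$ lengths sum to $n\ln D$, so each equals $\ln D+O(1)$. It follows that every slope is $\pm1$ for large $H$.

Thus all $2J$ breakpoints are present, distinct and interior. The first slope is $-1$, so they come alternately from the numerator and the denominator. The $A_i$ and $B_j$ have distinct moduli and are therefore real. Their moduli are below 4, so they are positive. We may write $A_j=\alpha_j^2$ and $B_j=\beta_j^2$, where
$$\alpha_1<\beta_1<\dots<\alpha_J<\beta_J<x_1$$
and consecutive ratios are of order $D$.

Put $p_0=\varepsilon$ and $p_j=p_{j-1}\beta_j^2/\alpha_j^2$, which is of order $D^{2j-2J}$. Uniformly for $\xi$ in compact subsets of $(0,\infty)$,
$$w(\alpha_j\xi)\sim p_{j-1}(1+\xi^2),\qquad w(\beta_j\xi)\sim\frac{p_j\xi^2}{1+\xi^2}.$$
Also $w\sim p_J$ uniformly on $[1,2]$. Since $V_\gamma=O(D/m)\to0$, the nonnegative integrand $(1+\varepsilon)/w-1$ in (4) forces $p_J\to1$.

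It follows that $g(\alpha_j\xi)\to1$ for every $j$. For $j<J$ we have $-\ln g(\beta_j\xi)\sim p_j\xi^2/(1+\xi^2)$, while $-\ln g(\beta_J\xi)\to\ln(1+\xi^2)$.

For fixed $L>1$, the windows $1/L\le\xi\le L$ around these $2J$ scales are eventually disjoint. Restrict (4) to the windows at the $\alpha_j$, and Lemma 1 to those at the $\beta_j$. Then let $L\to\infty$. Using $\int_0^\infty(1+\xi^2)^{-1}d\xi=\pi/2$ and $\int_0^\infty\xi^{-2}\ln(1+\xi^2)\,d\xi=\pi$, we obtain
$$V_\gamma\ge(1-o(1))\sum_{j=1}^J\frac{\alpha_j}{2p_{j-1}},\qquad m\ge(1-o(1))\Big(\sum_{j<J}\frac{p_j}{2\beta_j}+\frac{p_J}{\beta_J}\Big).$$
The product of all $2J$ summands is $2\cdot4^{-J}\sqrt{p_J/\varepsilon}\sim4^{-J}\sqrt{4H}$. The arithmetic–geometric mean inequality, applied to each sum, gives
$$mV_\gamma\ge(1-o(1))\,\frac{J^2}4(4H)^{1/(2J)}.\qquad■$$

In particular, let $H\to\infty$ with $m\ge\sqrt H$. By part 2, any rule within a constant factor of Theorem 2 needs $\Omega(\log H)$ stored networks. By part 1, $J=\lceil\frac14\ln(4H)\rceil$ soft updates come within a factor $\pi^2e^2/64+o(1)$, which is eventually below 1.15.

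## V. Numerical Values and Analysis

The numbers in this section are evaluations of the proved bounds. We report no training experiments.

TADD uses $\tau=0.005$ and $K=2$, and it takes $\gamma=0.99$ from TD3. Its averaged critic has lag $199.5$. The window in (1) can only decrease $g$, so Theorem 1 applied to $S_{199}$ bounds its chain variance by $0.0176$. Theorem 2 gives a lower bound of $0.01419$ at lag $199.5$. At these parameters, therefore, no nonamplifying rule can remove as much as 20% of the chain variance without adding lag.

There is more room at longer horizons, as Table I shows.

TABLE I: Bounds on $mV_\gamma$ at lag $m=199$.

| $\gamma$ | Any nonamplifying rule (Theorem 2) | Two soft updates (Theorem 5) | Any rule (1) (Theorem 1) |
|---|---|---|---|
| 0.999 | $\ge5.83$ | $\le6.69$ | $\ge10.5$ |
| 0.9999 | $\ge9.91$ | $\le11.9$ | $\ge34.6$ |

Two soft updates need the same storage as the window $K=2$ in TADD. Placing the two networks at different time scales changes the growth from $H^{1/2}$ to $H^{1/4}$. In the two rows of the table, the time constant increases by less than 1.2% and 0.4%, respectively.

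## VI. Conclusion

In the linear error model of Averaged-DQN and TADD, the least chain variance of a nonamplifying rule with lag $m\ge2+\ln H$ is asymptotic to $\ln^2H/(\pi^2m)$. Averaging consecutive soft targets leaves a dependence of $\sqrt H$, and a multi-scale average closes the gap. Under the conditions of Theorems 4 and 5, we also determined the cost of not knowing the problem and the cost of storing few networks.

These results concern time-invariant linear rules and errors that are uncorrelated across updates. They do not cover the minimum over twin critics, adaptive weights, or the nonlinear effect of averaging network parameters. Whether the variance reduction improves returns in deep reinforcement learning remains an empirical question.
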